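\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\deq}{\coloneqq}
\newcommand{\dif}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
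\renewcommand*{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{An entropy threshold for universality of the eigenvalue path in online covariance monitoring}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral procedures for online covariance change point detection see the data through the eigenvalues of a sequence of Fisher matrices. In dimension $p$, a monitoring period of $Tp$ steps produces about $Tp^2$ eigenvalues. For data with i.i.d.\ components, we ask when the joint null law of all these eigenvalues is close in total variation to its Gaussian counterpart, so that every stopping rule can be calibrated at once. Moments do not decide this question. If the component law has relative entropy above $\log 2$ with respect to $N(0,1)$, the two laws are asymptotically singular for large $T$, however many moments agree. Below $\log 2$ they merge for every $T$, provided that the component law has a density with Gaussian decay, finite $\chi^2$-divergence and sufficiently many Gaussian moments. Six moments suffice when the $\chi^2$-divergence is below $1/14$. If only every second spectrum is recorded, the entropy condition disappears. The positive results assume either a Gaussian historical sample, or a law with a Gaussian component and historical sample sizes that are large enough multiples of $p$. For laws with a Gaussian component, universality of the full path persists for $p^{3/5}$ steps after a well-conditioned change.
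\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A sequential monitoring scheme is usable only if its false alarm probability is known. Since the work of \citet{Page}, thresholds have mostly been obtained either from an exact model or from an invariance principle for one particular statistic; see \citet{Chu} and the survey of \citet{AueKirch}. We study this calibration problem for high-dimensional covariance matrices. The observations are $y_i=\Sigma_i^{1/2}x_i\in\R^p$, where the $x_i$ are independent and have i.i.d.\ standardized entries, and the hypotheses are
\[
H_0:\ \Sigma_i=\Sigma_0\ \text{ for all } i
\qquad\text{vs}\qquad
H_1:\ \Sigma_i=\Sigma_0\ \text{ for } i\le k^\star,\quad \Sigma_i=\Sigma_1\ne\Sigma_0\ \text{ for } i>k^\star .
\]

Online procedures for this problem have been built from largest eigenvalues \citep{Xie}, $U$-statistics \citep{LiLi}, scans over a dynamic grid \citep{Moen} and spectral divergences \citep{Cadirci}. Our starting point is the proposal of \citet{BCLQ}. They form the Fisher matrices
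\[
F_k=S_1^{-1}S_{2,k},\qquad S_1=\frac1{k_1}\sum_{i\le k_1}y_iy_i^\top,\qquad S_{2,k}=\frac1{k-k_1}\sum_{k_1<i\le k}y_iy_i^\top ,
\]
and, from a time $n$ onwards, accumulate the one-step differences $\Tr f(F_k)-\Tr f(F_{k-1})$ for an analytic function $f$. They identify insensitivity to the law of the entries as a main strength of the method. Their procedure is one of many that are functions of the \emph{eigenvalue path} $(\Lambda_k)_{k\ge n}$, where $\Lambda_k$ is the ordered spectrum of $F_k$. This raises the question whether the path itself forgets the law of the entries. If it does, a single theorem calibrates all test functions, all largest-root charts, and all rules that choose their statistic adaptively.

Universality theorems in random matrix theory suggest that the answer should depend on a few moments. For one matrix, this is known for linear spectral statistics \citep{Zheng}, for local statistics \citep{TaoVu,PillaiYin} and for the largest root \citep{HPZ}. For nested matrices, there are limit theorems for linear statistics \citep{BorodinGorin,DornemannDette}, for their one-step differences \citep{CipolloniErdos}, and for local statistics of a bounded number of consecutive Wigner minors \citep{Huang}. Each of these results concerns a small part of the path. Comparisons in total variation of a whole non-Gaussian sample covariance matrix were obtained by \citet{BubeckGanguly} for sample sizes beyond $p^3$. The eigenvalue path is a different kind of object: it contains as many real numbers as the monitored data themselves.

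In this work we show that universality of the path is governed by entropy as well as by moments. Let $\KL(P)$ be the relative entropy of the entry law $P$ with respect to $N(0,1)$, and let the two historical sample sizes be proportional to $p$ and larger than $p$.
\begin{itemize}
\item If $\KL(P)>\log2$, then the null law of the path over $Tp$ steps is asymptotically singular to the Gaussian one for large $T$. No amount of moment matching prevents this (Theorem \ref{thm:sing}).
\item If $\KL(P)<\log2$, the total variation distance between these laws tends to zero for every $T$. Here $P$ must have a density with Gaussian decay, finite $\chi^2$-divergence and enough Gaussian moments. The historical sample must be Gaussian, or else long enough and drawn from a law with a Gaussian component (Theorem \ref{thm:univ}).
\item Under conditions of the same kind, the path observed at every second step is universal with no entropy restriction (Theorem \ref{thm:thin}). The threshold therefore comes from observing \emph{consecutive} spectra, as one-step differences do.
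\end{itemize}
For laws with a Gaussian component and well-conditioned changes, the second statement extends to the first $p^{3/5}$ steps after the change (Theorem \ref{thm:rule}).

The constant $\log 2$ has a simple origin. Two consecutive spectra determine the coordinates of the new observation in the current eigenbasis up to their signs. Thus one bit per coordinate is hidden, and this bit has to absorb the non-Gaussianity of the data. The obstacle to a proof is that the eigenbasis of a non-Gaussian matrix is not understood at the required precision. We avoid it by adjoining the current sample covariance matrices to the path. The enlarged process is Markov, so the observations can be replaced by Gaussian ones in the order of their arrival. Each replacement then takes place against an exactly Gaussian past, whose eigenbasis is rotation invariant. Its cost is controlled by the overlap of two posterior copies of the last observation. No local law is used.

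The last step is a truncated second moment argument in the tradition of \citet{Ingster}, in the form used for spiked models by \citet{Banks} and \citet{Perry}. That matching moments suppresses correlations at small overlap is the mechanism behind the lower bounds of \citet{DKS}, who also use the quadrature laws of Section \ref{sec:examples}. The change of variables for rank-one updates is classical; see \citet{ForresterRains}.

Section \ref{sec:main} states the results, and Section \ref{sec:examples} exhibits families of laws that cross the threshold. The proofs occupy Sections \ref{sec:univ} -- \ref{sec:spike}. Standard facts are collected in the Appendix.

We close with notation. We write $\gamma$ for the standard normal law in any dimension, $\TV$ for the total variation distance, and $\|\cdot\|$ for the Euclidean and the spectral norm. If $\ell=\mathrm dP/\mathrm d\gamma$, then $\KL(P)=\int\ell\log\ell\dif\gamma$ and $\chi^2(P)=\int\ell^2\dif\gamma-1$. Both are infinite if $P$ has no density, and $\KL(P)\le\log(1+\chi^2(P))$. We say that $P$ \emph{has $m$ Gaussian moments} if its first $m$ moments are those of $\gamma$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(p^{-D})$ for every $D$, uniformly in the time index. Constants $c,C$ do not depend on $p$ or on the time index, and inequalities are meant for large $p$.

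\section{Main Results}\label{sec:main}

\subsection{The eigenvalue path}

We use two basic assumptions throughout.

\begin{assumption}[Data generating model]\label{asm:data}
We have $y_i=\Sigma_i^{1/2}x_i$, where the $\Sigma_i$ are deterministic and positive definite and the $x_i$ are independent. For $i>n$, the entries of $x_i$ are i.i.d.\ with a fixed law $P$ of mean zero, variance one and finite fourth moment.
\end{assumption}

\begin{assumption}[High-dimensional scaling]\label{asm:scale}
The historical sample size is $n=k_1+k_2$, where $p/k_1\to c_1\in(0,1)$ and $p/k_2\to c_2\in(0,1)$.
\end{assumption}

The \emph{Gaussian model} has the same matrices $\Sigma_i$, and all $x_i$, $i\geq 1$, are standard normal. For $d\in\{1,2\}$ and $T>0$, let $\mathsf d^{(d)}_p(T)$ be the total variation distance between the laws of
\[
\bigl(\Lambda_{n+jd}:\ 0\le jd\le Tp\bigr)
\]
in the given model and in the Gaussian model, under $H_0$. This distance does not depend on $\Sigma_0$. If $S_1$ is singular, the path is assigned a special value.

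The positive results need two more assumptions. We say that $P$ \emph{has a Gaussian component} with parameters $(t,\sigma)$ if it is the law of $\xi+\sqrt t\,z$, where $t\in(0,1)$, $z\sim\gamma$ is independent of $\xi$, and $\E e^{\lambda\xi}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$.

\begin{assumption}[Entry law]\label{asm:law}
The law $P$ has six Gaussian moments and a density bounded by a constant multiple of $e^{-x^2/4}$.
\end{assumption}

\begin{assumption}[Historical sample]\label{asm:hist}
One of the following holds.
\begin{enumerate}[label=(\roman*)]
\item The vectors $x_1,\dots,x_n$ are standard normal.
\item Their entries are i.i.d.\ with law $P$, this law has a Gaussian component with parameters $(t,\sigma)$, and $\min(k_1,k_2)\ge(1+9\sigma^4/t^2)\,p$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Universality below $\log2$]\label{thm:univ}
For all $K,\delta>0$ there is an integer $m=m(K,\delta,c_1,c_2)$ with the following property. Suppose that Assumptions \ref{asm:data} -- \ref{asm:hist} hold, together with one of the conditions
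\begin{enumerate}[label=(\Roman*)]
\item $\chi^2(P)<1/14$;
\item $\chi^2(P)\le K$, $\KL(P)\le\log2-\delta$, and $P$ has $m$ Gaussian moments.
\end{enumerate}
Then, for every fixed $T>0$,
\[
\mathsf d^{(1)}_p(T)\le p^{-1/4}(\log p)^C .
\]
\end{theorem}

The proof is given in Section \ref{sec:univ}. The number of moments does not depend on $T$. The next theorem shows that the constant $\log2$ cannot be increased.

\begin{theorem}[Singularity above $\log 2$]\label{thm:sing}
Suppose that Assumptions \ref{asm:data} and \ref{asm:scale} hold and that $\log2<\KL(P)\le\infty$. There is $T_0=T_0(P)$ such that, whatever the law of the historical sample,
\[
\mathsf d^{(1)}_p(T)\to1\qquad\text{for every } T\ge T_0 .
\]
\end{theorem}

The proof is given in Section \ref{sec:sing}. Discarding half of the spectra removes this obstruction.

\begin{theorem}[Every second spectrum]\label{thm:thin}
For every $K>0$ there is an integer $m=m(K,c_1,c_2)$ with the following property. Suppose that Assumptions \ref{asm:data} -- \ref{asm:hist} hold, that $\chi^2(P)\le K$, and that $P$ has $m$ Gaussian moments. Then, for every fixed $T>0$,
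\[
\mathsf d^{(2)}_p(T)\le p^{-1/4}(\log p)^C .
\]
\end{theorem}

This is proved together with Theorem \ref{thm:univ}.

\subsection{Online detection procedures}

A \emph{spectral rule} is a possibly randomized stopping time $\hat k$ for the filtration of $(\Lambda_k)_{k\ge n}$. It may depend on $p$ arbitrarily. Under the conditions of Theorem \ref{thm:univ},
\[
\sup_{\hat k}\ \sup_{j\le n+Tp}\bigl|\Prob_{H_0}(\hat k\le j)-\Prob^{\mathrm{Gauss}}_{H_0}(\hat k\le j)\bigr|\le p^{-1/4}(\log p)^C .
\]
Hence a threshold simulated from $N(0,I_p)$ data is asymptotically valid on this horizon for every spectral rule. This includes the CUSUM rule of \citet{BCLQ} with deterministic centering and scaling, for an arbitrary measurable test function. The next theorem treats the detection delay.

\begin{theorem}[Universality after a change]\label{thm:rule}
Suppose that the conditions of Theorem \ref{thm:univ} hold and that $P$ has a Gaussian component. Under $H_1$, let $n\le k^\star\le n+Tp$, and let the singular values of $\Sigma_0^{-1/2}\Sigma_1^{1/2}$ lie in $[\tau,1/\tau]$ for a fixed $\tau>0$. Put $q=\lfloor p^{3/5}\rfloor$. Then the law of $(\Lambda_k)_{n\le k\le k^\star+q}$ is within $Cp^{-1/10}$ in total variation of its law in the Gaussian model. In particular,
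\[
\sup_{\hat k}\ \sup_{j\le q}\bigl|\Prob_{H_1}(\hat k-k^\star\le j)-\Prob^{\mathrm{Gauss}}_{H_1}(\hat k-k^\star\le j)\bigr|\le Cp^{-1/10}.
\]
\end{theorem}

The proof is given in Section \ref{sec:rule}. The delays obtained by \citet{BCLQ} are at most of order $\sqrt n$, so they fall inside this window.

\begin{remark}
Some moment matching is necessary for a comparison with the Gaussian model, since the fourth moment already enters the limit law of a single linear spectral statistic \citep{Zheng}. We do not prove that six is the least possible number. We also do not compare two laws whose common low moments are non-Gaussian, and we do not treat the case $\KL(P)=\log2$. The threshold is sharp for laws with sufficiently many Gaussian moments; for a law with only six, the range between $\chi^2(P)<1/14$ and $\KL(P)>\log 2$ remains open. Finally, the test behind Theorem \ref{thm:sing} is an exhaustive search, so that theorem says nothing about efficiently computable rules.
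\end{remark}

\section{Examples}\label{sec:examples}

\paragraph{Conditioned Gaussian laws.}
Fix $\vartheta\in(0,1)$ and $m\ge6$. Lyapunov's convexity theorem gives a Borel set $E\subset\R$ with $\int_Ex^j\dif\gamma=\vartheta\int x^j\dif\gamma$ for $0\le j\le m$. The law $P=\gamma(\,\cdot\mid E)$ has $m$ Gaussian moments, satisfies Assumption \ref{asm:law}, and has
\[
\KL(P)=\log(1/\vartheta),\qquad\chi^2(P)=1/\vartheta-1 .
\]
These values do not depend on $m$. Take a Gaussian historical sample and $m$ large in terms of $\vartheta,c_1,c_2$. If $\vartheta>1/2$, the full path is universal for every $T$. If $\vartheta<1/2$, it is asymptotically singular for large $T$, although the path at every second step is universal for every $T$.

The same holds when all observations have the same non-Gaussian law. Replace $x\sim P$ by $\sqrt{1-t}\,x+\sqrt t\,z$ with $t$ small. This keeps the Gaussian moments and does not increase either divergence, while $\KL$ tends to $\log(1/\vartheta)$ as $t\to0$ by lower semicontinuity. Assumption \ref{asm:hist}(ii) then holds if $k_1=k_2$ is a large enough multiple of $p$. The choices can be made in this order, because $m$ can be taken uniform over $c_1=c_2\le1/2$ (Remark \ref{rmk:uniform}).

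\paragraph{Smoothed quadrature laws.}
Let $\xi_0$ have the four-point Gauss--Hermite quadrature law. It is symmetric, has seven Gaussian moments, and its even moments are at most those of $\gamma$. Let $P_t$ be the law of $\sqrt{1-t}\,\xi_0+\sqrt t\,z$, which has a Gaussian component with $\sigma^2=1-t$. The normalized Hermite polynomials are bounded by $e^{x^2/4}$, and $\E e^{\xi_0^2/4}\le\sqrt2$. Expanding in these polynomials, and bounding the entropy of a mixture of four components, we get
\[
\chi^2(P_t)\le\frac{2(1-t)^8}{t},\qquad \KL(P_t)\ge\frac12\log\frac1t-\log4 .
\]
Let all entries have law $P_t$. For $t\ge1/2$ and $k_1,k_2\ge10p$, condition (I) applies and the path is universal. For $t<1/64$ it is asymptotically singular for large $T$. The first seven moments are the same in both cases.

\section{Proof of Theorems \ref{thm:univ} and \ref{thm:thin}}\label{sec:univ}

Multiplying all observations by $\Sigma_0^{-1/2}$ does not change the spectra, so from now on $\Sigma_0=I$. Put
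\[
A\deq\sum_{i\le k_1}y_iy_i^\top,\qquad B_k\deq\sum_{k_1<i\le k}y_iy_i^\top .
\]
Since $F_k$ is a known multiple of $A^{-1}B_k$, we let $\Lambda_k$ denote the spectrum of the latter. Fix $d\in\{1,2\}$. For $k\in\{n,n+d,\dots\}$ with $k\le n+Tp$, write $\cP_k\deq(\Lambda_n,\Lambda_{n+d},\dots,\Lambda_k)$. We need four lemmas, whose proofs follow that of the theorems.

\begin{lemma}[Gaussian structure]\label{lem:gauss}
Let $x_1,\dots,x_k$ be standard normal, $k\ge n$, and $h\deq k-k_1$. Using auxiliary random signs, one can write $(x_1,\dots,x_k)=\Psi V$, where $\Psi$ is $p\times p$ and $VV^\top=I$, so that the following hold.
\begin{enumerate}[label=(\alph*)]
\item The matrix $\Psi$ is a function of $A$, $B_k$ and the signs. With $\beta\deq\diag(\Lambda_k/(1+\Lambda_k))$, we have $A=\Psi(I-\beta)\Psi^\top$ and $B_k=\Psi\beta\Psi^\top$.
\item The matrix $\Psi$ is independent of $V$, its law is invariant under left multiplication by $O(p)$, and $\Psi^\top\Psi$ is standard Wishart with $k$ degrees of freedom.
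\item The spectra $\Lambda_n,\dots,\Lambda_k$ are functions of $V$. Changing the signs of rows of $V$ changes neither these spectra nor the law of $V$.
\item The last column of $V$ is $b=\beta^{1/2}w$, where $w$ is independent of $(\Psi,\beta)$ and consists of $p$ coordinates of a uniform unit vector in $\R^h$.
\end{enumerate}
\end{lemma}

For $Y,Y'\in\R^{p\times d}$, and with $\mathrm dQ$ the Haar probability on $O(p)$, define
\[
L(Y)\deq\prod_{i,j}\ell(Y_{ij}),\qquad \bar L(Y)\deq\int L(QY)\dif Q,\qquad \Gamma(Y,Y')\deq\int L(QY)L(QY')\dif Q .
\]
Let $G$ be the $2d\times2d$ Gram matrix of $(Y,Y')$, and let $R\deq Y^\top Y'/p$ be the \emph{overlap}. By Bernstein's inequality we can fix $K_0$ such that the set
\[
\cN\deq\bigl\{Y:\|Y^\top Y-pI\|\le K_0\sqrt{p\log p}\bigr\}
\]
has probability at least $1-p^{-10}$ under both $\gamma$ and $L\dif\gamma$.

\begin{lemma}[Orbit averages]\label{lem:orbit}
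Suppose that Assumption \ref{asm:law} holds, that $P$ has $m\ge6$ Gaussian moments, and that $\chi_d\deq(1+\chi^2(P))^d-1$ is finite. The following hold for almost every $G$.
\begin{enumerate}[label=(\alph*)]
\item For each fixed $K_1$, uniformly in $\|G-pI\|\le K_1\sqrt{p\log p}$,
\[
\bar L(Y)=1+O(p^{-1}\log^Cp),\qquad\Gamma(Y,Y')=\bar L(Y)\bar L(Y')+O(p^{-5/2}\log^Cp).
\]
\item For each $\eta>0$ there is $C_\eta$ such that $\Gamma(Y,Y')\le p^{C_\eta}(1+\chi_d\|R\|^{m+1})^p$ whenever $Y,Y'\in\cN$ and $\|R\|\le1-\eta$.
\end{enumerate}
\end{lemma}

In the setting of Lemma \ref{lem:gauss}, with $k\ge n+d$, let $a$ consist of the last $d$ columns of $V$. Let $a'$ be a conditionally independent copy of $a$ given $\cP_k$, such that $(a,a',\cP_k)$ is independent of $\Psi$. Then
\begin{equation}\label{eq:replica}
Y=\Psi a,\qquad Y'=\Psi a'
\end{equation}
are two conditionally independent copies of the last $d$ observations given $(\Psi,\cP_k)$.

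\begin{lemma}[Overlap]\label{lem:overlap}
Let $M>0$, with $M<\log2$ if $d=1$. There are $\eta=\eta(M,c_1,c_2)\in(0,1)$ and a set $\cE$ such that $(a,\cP_k)\in\cE$ w.o.p.\ and the event
$\cG\deq\{(a,\cP_k)\in\cE,\ (a',\cP_k)\in\cE,\ Y\in\cN,\ Y'\in\cN\}$ satisfies
\begin{align}
\Prob(\cG,\ \|R\|>x)&\le16\exp\{-px^2/(14d^2)\}\qquad(x>0),\label{eq:small}\\
\Prob(\cG,\ \|R\|>1-\eta)&\le e^{-Mp}.\label{eq:large}
\end{align}
\end{lemma}

\begin{lemma}[Historical sample]\label{lem:hist}
Under Assumptions \ref{asm:data} -- \ref{asm:hist}, the law of $(A,B_n)$ is within $Cp^{-1/4}$ in total variation of its law in the Gaussian model.
\end{lemma}

These lemmas give the following statement, which also controls the final sample covariance matrices.

\begin{proposition}\label{pro:main}
Suppose that Assumptions \ref{asm:data} -- \ref{asm:hist} and $H_0$ hold. Let $M>d\KL(P)$, with $M<\log2$ if $d=1$, and let $\eta$ be as in Lemma \ref{lem:overlap}. Suppose that $P$ has $m\ge6$ Gaussian moments and that
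\begin{equation}\label{eq:cond}
\chi_d(1-\eta)^{m-1}<1/(14d^2).
\end{equation}
Then the law of $(A,B_k,\cP_k)$ is within $p^{-1/4}\log^Cp$ in total variation of its law in the Gaussian model.
\end{proposition}

Under condition (I) of Theorem \ref{thm:univ}, apply the proposition with $d=1$, $M=1/2$ and $m=6$. Under condition (II), take $M=\log2-\delta/2$ and $m$ so large that $K(1-\eta)^{m-1}<1/14$. For Theorem \ref{thm:thin}, take $d=2$, $M=2\log(1+K)+1$, and $m$ so large that $(1+K)^2(1-\eta)^{m-1}<1/56$. Both theorems follow.

\subsection{Proof of Proposition \ref{pro:main}}

\paragraph{Step 1: removing the radial part.}
Let $L^*\deq L/\bar L$ on $\cN$ and $L^*\deq1$ off $\cN$. Its average over almost every $O(p)$-orbit is one, so it is a probability density with respect to $\gamma$. By Lemma \ref{lem:orbit}(a),
\[
\int(\sqrt L-\sqrt{L^*})^2\dif\gamma\le\int_\cN L^*(\bar L^{1/2}-1)^2\dif\gamma+2p^{-10}\le p^{-2}\log^Cp .
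\]
The monitored observations form at most $Tp$ independent blocks of $d$ columns, each with density $L$. The squared Hellinger distance is subadditive over products. We may therefore give all blocks the density $L^*$, at a cost of $p^{-1/2}\log^Cp$ in total variation.

\paragraph{Step 2: replacement in the order of arrival.}
The state $Z_k\deq(A,B_k,\cP_k)$ is a function of $Z_{k-d}$ and of the new block, which is independent of $Z_{k-d}$. By Lemma \ref{lem:hist} we may take the historical sample to be Gaussian. Consider the hybrid models in which the first $j$ blocks are Gaussian and the later ones have density $L^*$. The hybrids $j-1$ and $j$ evolve by the same kernels after time $n+jd$. The distance between their final states is thus at most the distance between their states at time $n+jd$.

By Lemma \ref{lem:gauss}(a), $Z_k$ is a function of $(\Psi,\cP_k)$. Summing over $j$, it suffices to prove that in the Gaussian model, with $Y$ the block ending at time $k$,
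\begin{equation}\label{eq:onestep}
\E\bigl|\E[L^*(Y)\mid\Psi,\cP_k]-1\bigr|\le p^{-5/4}\log^Cp .
\end{equation}

\paragraph{Step 3: truncation.}
Let $\mathcal I\deq(\Psi^\top\Psi,a,a',\cP_k)$. By Lemma \ref{lem:gauss}(b), given $\mathcal I$ the pair \eqref{eq:replica} is uniform on an $O(p)$-orbit. The matrix $G$ and the event $\cG$ are determined by $\mathcal I$, and
\begin{equation}\label{eq:orbitcond}
\E[L^*(Y)\mid\mathcal I]=1,\qquad\E[L(Y)L(Y')\mid\mathcal I]=\Gamma(Y,Y').
\end{equation}
Given $(a,a')$, the matrix $G$ is Wishart, so it is either absolutely continuous or almost surely singular. The null sets in Lemma \ref{lem:orbit}, which concerns only nonsingular $G$, can therefore be ignored.

Fix $M'\in(d\KL(P),M)$ and put
\[
\tilde L\deq L^*(Y)\,\mathbf 1\bigl\{Y\in\cN,\ L(Y)\le e^{M'p},\ (a,\cP_k)\in\cE\bigr\}.
\]
Define $\tilde L'$ in the same way from $a'$. Under $L\dif\gamma$, the variable $\log L$ is a sum of $pd$ i.i.d.\ terms with mean $\KL(P)$ and a finite exponential moment. Hence $L>e^{M'p}$ has exponentially small probability under this law. Since $L^*\le2L$ on $\cN$, the first identity in \eqref{eq:orbitcond} gives $\E(L^*(Y)-\tilde L)\le Cp^{-10}$.

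The variable $\E[\tilde L\mid\Psi,\cP_k]$ thus has mean $1-O(p^{-10})$, and its second moment is $\E\tilde L\tilde L'$. So \eqref{eq:onestep} follows from
\begin{equation}\label{eq:second}
\E\tilde L\tilde L'\le1+p^{-5/2}\log^Cp .
\end{equation}

\paragraph{Step 4: the second moment.}
The product $\tilde L\tilde L'$ vanishes off $\cG$. We split its expectation according to the size of $\|R\|$. Let $x_0\deq K_2\sqrt{\log p/p}$, with $K_2$ chosen below.

On $\{\|R\|>1-\eta\}$ we use $\tilde L'\le2e^{M'p}$. By \eqref{eq:orbitcond} and \eqref{eq:large}, the contribution is at most $2e^{-(M-M')p}$.

On $\{x_0<\|R\|\le1-\eta\}$, put $\alpha\deq1/(14d^2)$ and $\alpha'\deq\chi_d(1-\eta)^{m-1}<\alpha$. By \eqref{eq:orbitcond}, Lemma \ref{lem:orbit}(b) and \eqref{eq:small}, the contribution is at most
\[
4p^{C_\eta}\E\bigl[e^{\alpha'p\|R\|^2};\ \cG,\ \|R\|>x_0\bigr]\le Cp^{C_\eta-(\alpha-\alpha')K_2^2}.
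\]
This is at most $p^{-10}$ when $K_2$ is large.

On $\{\|R\|\le x_0\}$, Lemma \ref{lem:orbit}(a) with $K_1=K_0+K_2$ bounds the contribution by
\[
\E\Bigl[\frac{\Gamma(Y,Y')}{\bar L(Y)\bar L(Y')};\ \cG,\ \|R\|\le x_0\Bigr]\le1+p^{-5/2}\log^Cp .
\]
This proves \eqref{eq:second}.\qed

\subsection{Proof of Lemma \ref{lem:gauss}}

Let $X=(x_1,\dots,x_k)$ and $W=XX^\top$. The matrix $V_0=W^{-1/2}X$ is uniform among $p\times k$ matrices with orthonormal rows, and is independent of $W$. Write $W^{-1/2}B_kW^{-1/2}=O\beta O^\top$, where the columns of $O$ are given independent uniform signs. This matrix is a function of $V_0$. Put $\Psi=W^{1/2}O$ and $V=O^\top V_0$. Then (a) holds.

Replacing $V_0$ by $QV_0$ replaces $(O,V)$ by $(QO,V)$ in law. So $O$ is Haar distributed, and $W,O,V$ are independent. This gives (b). The spectra are invariant under $X\mapsto\Psi^{-1}X$ and under changes of row signs, which gives (c). Finally, rotating the last $h$ columns of $X$ preserves its law and does not change $(\Psi,\beta)$. Given $(\Psi,\beta)$, the last $h$ columns of $\beta^{-1/2}V$ therefore form a uniform matrix with orthonormal rows. This gives (d).\qed

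\subsection{Proof of Lemma \ref{lem:orbit}}

On $r\times2d$ matrices, the map $U\mapsto U^\top U$ sends Lebesgue measure to a constant multiple of $(\det G)^{(r-2d-1)/2}\dif G$. For $r=2d+1$ this density is constant. Consequently:
\begin{equation}\label{eq:bdd}
\begin{minipage}{0.85\linewidth}
if $v_1,\dots,v_r\in\R^{2d}$ are i.i.d.\ with density $\nu$ and $r\ge2d+1$, then $\sum_iv_iv_i^\top$ has a density bounded by $C\|\nu\|_\infty^{2d+1}$.
\end{minipage}
\end{equation}

\paragraph{Part (a).}
Let the rows $v_i$ of $(Y,Y')$ be i.i.d.\ with independent coordinates. The first $d$ coordinates have law $P$ or $\gamma$, and so do the last $d$. Denote the four resulting densities of $g=(G-pI)/\sqrt p$ by $f^{PP},f^{P\gamma},f^{\gamma P},f^{\gamma\gamma}$. A Gaussian matrix is uniform on its orbit given its Gram matrix, so
\[
\Gamma=f^{PP}/f^{\gamma\gamma},\qquad\bar L(Y)=f^{P\gamma}/f^{\gamma\gamma},\qquad\bar L(Y')=f^{\gamma P}/f^{\gamma\gamma}.
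\]
In all four cases the entries of $g$ on and above the diagonal have the same diagonal covariance matrix. Let $\varphi$ be the corresponding Gaussian density. In the region considered, $\varphi\ge p^{-C}$. By \eqref{eq:bdd}, Lemma \ref{lem:edge} applies. Taking sufficiently many terms, we obtain
\[
f^{\bullet}/\varphi=1+\sum_{j=1}^4p^{-j/2}Q^\bullet_j+O(p^{-5/2}\log^Cp).
\]

A cumulant of order $r$ of the entries of $v_1v_1^\top$ is a polynomial in the moments of the two laws, and the orders of the moments in each monomial add up to $2r$. For $r\le6$, each monomial contains at most one moment of order seven or more. Hence, with $\delta_r\deq\kappa_r^{P\gamma}-\kappa_r^{\gamma\gamma}$ and $\delta_r'\deq\kappa_r^{\gamma P}-\kappa_r^{\gamma\gamma}$,
\[
\kappa_r^{PP}=\kappa_r^{\gamma\gamma}+\delta_r+\delta'_r\quad(r\le6),\qquad\delta_3=\delta_3'=0 .
\]
Since the means vanish, $\delta_4$ involves only eighth moments. It therefore concerns only the diagonal entries of $Y^\top Y$, and $\delta_4'$ concerns only those of $Y'^\top Y'$.

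Put $H=\delta_4(-\partial)\varphi/(24\varphi)$ and $H'=\delta'_4(-\partial)\varphi/(24\varphi)$. The polynomials $Q_1,\dots,Q_4$ involve only cumulants of order at most six. The only term in them that contains both a $\delta$ and a $\delta'$ is the product $\delta_4\delta_4'$ in $Q_4^{PP}$. It contributes $HH'$, because $\varphi$ is a product density. Therefore
\begin{align*}
\bar L(Y)-1&=p^{-1}H+O(p^{-3/2}\log^Cp),\qquad \bar L(Y')-1=p^{-1}H'+O(p^{-3/2}\log^Cp),\\
\Gamma-\bar L(Y)-\bar L(Y')+1&=p^{-2}HH'+O(p^{-5/2}\log^Cp).
\end{align*}
Subtracting the product of the first two identities from the third proves (a).

\paragraph{Part (b).}
For a $d\times d$ matrix $R_0$ with $\|R_0\|\le1-\eta$, let
\[
\Omega=\begin{pmatrix}I&R_0\\R_0^\top&I\end{pmatrix}.
\]
Let $\varphi_\Omega$ be the $N(0,\Omega)$ density, and let $w_\Omega$ be the Wishart density with scale $\Omega$ and $p$ degrees of freedom. We have $\eta I\preceq\Omega\preceq2I$ and $\ell(x)\le Ce^{x^2/4}$. Hence the function $\nu_0(v)\deq\varphi_\Omega(v)\prod_j\ell(v_j)$ is bounded uniformly in $R_0$.

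The function $\ell^{\otimes d}-1$ has squared norm $\chi_d$ in $L^2(\gamma)$ and is orthogonal to the polynomials of degree at most $m$. By Lemma \ref{lem:geb}, the mass $Z=\int\nu_0$ is at most $1+\chi_d\|R_0\|^{m+1}$. The Gram matrix of $p$ independent rows with density $\nu_0/Z$ has density $\Gamma w_\Omega/Z^p$. So \eqref{eq:bdd} gives
\[
\Gamma\, w_\Omega(G)\le CZ^{p-2d-1}\le C(1+\chi_d\|R_0\|^{m+1})^p
\]
for almost every $G$. Outside one null set this holds for a countable dense set of $R_0$, and then for all $R_0$ by continuity.

Take $R_0=R$. For $Y,Y'\in\cN$, the matrix $E\deq\Omega^{-1}G/p-I$ has norm $O(\sqrt{\log p/p})$. Thus
\[
w_\Omega(G)=w_\Omega(p\Omega)\det(I+E)^{(p-2d-1)/2}e^{-p\Tr E/2}\ge p^{-C}w_\Omega(p\Omega).
\]
By Stirling's formula, $w_\Omega(p\Omega)\ge cp^{-d(2d+1)/2}$. This proves (b).\qed

\subsection{Proof of Lemma \ref{lem:overlap}}

In this proof the constants do not depend on $T$, which affects only how large $p$ must be.

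\paragraph{Step 1: regularity of one column.}
Let $b=\beta^{1/2}w$ be the last column of $V$, and let $u=b/\|b\|$. For fixed $\epsilon>0$, the following hold w.o.p., with $c=c(c_1,c_2)>0$ and $\epsilon'=\epsilon'(\epsilon,c)>0$.
\begin{enumerate}[label=(R\arabic*)]
\item $\beta\succeq cI$ and $\bigl|k\|b\|^2/p-1\bigr|\le p^{-1/4}$.
\item $\sum_\alpha u_\alpha^4\le6/p$.
\item $\sum_{\alpha\in J}u_\alpha^2\ge\epsilon'$ for every $J$ with $|J|\ge\epsilon p$.
\end{enumerate}
The bound on $\beta$ follows from Lemma \ref{lem:std}(a). The matrix $\Pi=V^\top V$ is a uniform projection of rank $p$ in $\R^k$. Its diagonal entries, among them $\|b\|^2$, have a Beta law with mean $p/k$. This gives (R1).

For (R2), the off-diagonal part of row $i$ of $\Pi$ is spherically symmetric and has squared norm at most $\Pi_{ii}$. Hence w.o.p.
\[
\Tr\beta^2=\sum_{i,j>k_1}\Pi_{ij}^2\le(1+o(1))\,h\Bigl(\frac{p^2}{k^2}+\frac{ph}{k^2}\Bigr).
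\]
We may write $w=(1+o(1))g/\sqrt h$ w.o.p., with $g$ standard normal and independent of $\beta$. By Rosenthal's inequality, $\sum_\alpha b_\alpha^4=(3+o(1))\Tr\beta^2/h^2$ w.o.p. So $p\sum_\alpha u_\alpha^4\le3(1+p/h)+o(1)$, which is less than $6$ because $c_2<1$.

For (R3), note that $u_\alpha^2\ge cg_\alpha^2/\|g\|^2$, and that w.o.p.\ fewer than $\epsilon p/2$ of the $|g_\alpha|$ are below $\epsilon/4$.

\paragraph{Step 2: the posterior law when $d=2$.}
Put $\lambda=\Lambda_k$, $\mu=\Lambda_{k-1}$ and $\nu=\Lambda_{k-2}$. Lemma \ref{lem:gauss}(d) at time $j$ shows the following. Given $A$, $B_j$ and all later observations,
\begin{equation}\label{eq:back}
\Lambda_{j-1}\text{ is the spectrum of }\diag(\Lambda_j)-vv^\top,\qquad v=\diag(\Lambda_j)^{1/2}w ,
\end{equation}
where the law of $w$ depends only on $j$. Thus the spectra form a Markov chain backwards in time, also with respect to this larger filtration. Let $\pi_1(\nu\mid\mu)$ and $\pi_2(\nu\mid\lambda)$ be its one-step and two-step transition densities. The spectrum $\mu$ is a function of $\lambda$ and of the absolute values of the coordinates of $b$. By Bayes' formula, the law of $b$ given $\cP_k$ has density $\pi_1(\nu\mid\mu)/\pi_2(\nu\mid\lambda)$ with respect to its law given $\lambda$. We claim that, w.o.p.\ and for some $C_3=C_3(c_1,c_2)$,
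\begin{enumerate}[label=(R\arabic*),start=4]
\item $\pi_1(\nu\mid\mu)/\pi_2(\nu\mid\lambda)\le e^{C_3p}$.
\end{enumerate}
We use two observations, in which $C'$ depends only on $C$.

(i) Let a random vector in $\R^p$ have density $\pi$, and fix a set of volume at most $(C/p)^p$. The probability that the vector lies in this set, at a point where $\pi<(p/C')^p$, is at most $e^{-p}$.

(ii) Let $g\in\R^p$ have a density bounded by $(Cp)^{p/2}$. The density $\pi$ of $g^2=(g_\alpha^2)_\alpha$ is then at most $(Cp)^{p/2}\prod_\alpha|g_\alpha|^{-1}$. Moreover,
\[
\E\Bigl[\prod_\alpha|g_\alpha|^{-1/2};\ \|g\|^2\le C\Bigr]\le(Cp)^{p/2}e^{Cp}\Bigl(\int|x|^{-1/2}e^{-px^2}\dif x\Bigr)^p\le(C''p)^{p/4}.
\]
By Markov's inequality, $\Prob(\|g\|^2\le C,\ \pi(g^2)>(C'p)^p)\le e^{-p}$.

By Lemma \ref{lem:std}(a), w.o.p.\ we have $\|A\|\le Cp$, $\min_\alpha\mu_\alpha\ge ch/p$, and $x_j^\top A^{-1}x_j\le C$ for $j=k-1,k$. The vectors $\mu-\nu$ and $\lambda-\nu$ then have nonnegative coordinates with bounded sum, so they lie in a simplex of volume at most $(C/p)^p$. By (i), w.o.p.
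\[
\pi_2(\nu\mid\lambda)\ge(p/C')^p,\qquad\pi_+(\mu)\ge(p/C')^p,
\]
where $\pi_+$ is the density of $\mu$ given $(A,B_{k-2})$.

Choose $\Phi$ with $\Phi^\top A\Phi=I$ and $\Phi^\top B_{k-2}\Phi=\diag(\nu)$. Then $\mu$ is the spectrum of $\diag(\nu)+gg^\top$, where $g=\Phi^\top x_{k-1}$ has conditional density at most $(\det A)^{1/2}\le(Cp)^{p/2}$. In \eqref{eq:back} with $j=k-1$, the density of $w$ is at most $h^{p/2}$, so that of $v$ is also at most $(Cp)^{p/2}$. Both $g$ and $v$ have squared norm $\sum_\alpha(\mu_\alpha-\nu_\alpha)\le C$. By (ii) and Lemma \ref{lem:rank}, w.o.p.
\[
\pi_+(\mu)\le(C'p)^p\,\frac{\Delta(\mu)}{\Delta(\nu)},\qquad\pi_1(\nu\mid\mu)\le(C'p)^p\,\frac{\Delta(\nu)}{\Delta(\mu)} .
\]
The Vandermonde factors cancel in the product. Hence $\pi_1\le(C'^3p)^p$, and (R4) follows.

\paragraph{Step 3: reduction to the overlap of $a$ and $a'$.}
Let $\Theta$ be a finite $\eta/4$-net of the unit sphere of $\R^d$ that contains the coordinate vectors. Rotating the last $d$ observations changes neither their law nor $(\Psi,\cP_k)$. So $(a\theta,\cP_k)$ has the law of $(b,\cP_k)$ for each $\theta\in\Theta$. Let $\cE$ be the set on which every $a\theta$, $\theta\in\Theta$, satisfies (R1)--(R3), and also (R4) if $d=2$. It has overwhelming probability and is invariant under changes of the row signs of $a$.

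Fix $\theta,\theta'\in\Theta$ and put
\[
u=\frac{a\theta}{\|a\theta\|},\qquad u'=\frac{a'\theta'}{\|a'\theta'\|},\qquad\varrho=u^\top u',\qquad r=\frac{2\langle\Psi u,\Psi u'\rangle}{\|\Psi u\|^2+\|\Psi u'\|^2}.
\]
On $\cG$, both $\|\Psi u\|^2$ and $\|\Psi u'\|^2$ equal $(1+o(1))k$, and hence $\theta^\top R\theta'=(1+o(1))r$ uniformly.

The vectors $u\pm u'$ are orthogonal. By Lemma \ref{lem:gauss}(b), $\|\Psi(u\pm u')\|^2=2(1\pm\varrho)W_\pm$, where $W_\pm$ are independent $\chi^2_k$ variables, independent of $(a,a',\cP_k)$. The variable $s=(W_+-W_-)/(W_++W_-)$ is distributed as a coordinate of a uniform unit vector in $\R^{k+1}$, and $r=(\varrho+s)/(1+\varrho s)$. In particular,
\begin{equation}\label{eq:add}
|r|\le|\varrho|+|s|,\qquad(1-|\varrho|)(1-|s|)\le2(1-|r|).
\end{equation}
By Lemma \ref{lem:gauss}(c), we may multiply the rows of $a'$ by independent uniform signs $e_\alpha$. Then $\varrho=\sum_\alpha e_\alpha u_\alpha u'_\alpha$.

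\paragraph{Step 4: proof of \eqref{eq:small}.}
By (R2) and Hoeffding's lemma, $\varrho$ is conditionally sub-Gaussian with variance proxy $6/p$. By Lemma \ref{lem:std}(b), $s$ is sub-Gaussian with variance proxy at most $1/(2p)$. Hence
\[
\Prob(\cG,\ |\varrho|+|s|>x)\le4e^{-px^2/13}.
\]
Now use \eqref{eq:add} with coordinate vectors $\theta,\theta'$, and the bound $\|R\|\le d\max_{i,j}|R_{ij}|$.

\paragraph{Step 5: proof of \eqref{eq:large}.}
If $\cG$ occurs and $\|R\|>1-\eta$, then $|r|>1-2\eta$ for some $\theta,\theta'\in\Theta$. By \eqref{eq:add}, either $|s|$ or $|\varrho|$ exceeds $1-2\sqrt\eta$. By Lemma \ref{lem:std}(b), the first event has probability at most $(4\sqrt\eta)^p$ for small $\eta$. It remains to bound the second.

Let $d=1$. If two sign vectors both give $\varrho>1-2\sqrt\eta$, the corresponding vectors $(e_\alpha u'_\alpha)_\alpha$ are at squared distance less than $16\sqrt\eta$. The set $J$ on which the signs differ then has $\sum_{\alpha\in J}u_\alpha'^2<4\sqrt\eta$. If $4\sqrt\eta\le\epsilon'$, then (R3) forces $|J|<\epsilon p$. Therefore
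\[
\Prob(\cG,\ |\varrho|>1-2\sqrt\eta)\le2\cdot2^{-p}\sum_{j<\epsilon p}\binom pj .
\]
As $M<\log2$, this is $o(e^{-Mp})$ if we first choose $\epsilon$ small and then $\eta$ small.

Let $d=2$, and condition on $(a,\cP_k)$. By Step 2 and (R4), the probability is at most $e^{C_3p}$ times the probability that $\beta^{1/2}g$, with $g$ standard normal, makes an angle with the line $\R u$ whose squared sine is at most $4\sqrt\eta$. Since $cI\preceq\beta\preceq I$, the squared sine of the angle between $g$ and $\R\beta^{-1/2}u$ is then at most $4\sqrt\eta/c$. Lemma \ref{lem:std}(b) gives
\[
\Prob(\cG,\ |\varrho|>1-2\sqrt\eta)\le e^{C_3p}(4\sqrt\eta/c)^{(p-1)/2}.
\]
The constants $c$ and $C_3$ do not depend on $\eta$. So this is $o(e^{-Mp})$ for small $\eta$, whatever the value of $M$. A union bound over $\Theta\times\Theta$ completes the proof.\qed

\begin{remark}\label{rmk:uniform}
If $c_1=c_2\le1/2$, then $\eta$ can be chosen to depend on $M$ alone. Indeed, Lemma \ref{lem:std}(a) then makes the constant $c$ in (R1) absolute. In Step 2, rescale $A$ to $(p/k_1)A$. This multiplies all spectra by $k_1/p$ and leaves $\pi_1/\pi_2$ unchanged, and the three bounds taken there from Lemma \ref{lem:std}(a) then hold with absolute constants.
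\end{remark}

\subsection{Proof of Lemma \ref{lem:hist}}

We use the following comparison, which is proved in Section \ref{sec:spike}.

\begin{lemma}[A randomly oriented vector]\label{lem:spike}
Let $\xi,\zeta\in\R^q$ have i.i.d.\ entries with fixed laws that are centered, sub-Gaussian with variance proxy $\sigma^2$, and have the same first six moments. Let $\omega\in\R^h$ be a bounded random vector and let $Z$ be a standard Gaussian $q\times h$ matrix, all independent. Suppose that an independent copy $\omega'$ of $\omega$ satisfies $\E|\omega^\top\omega'|^j\le(\kappa\sqrt j)^j$ for all $j\ge1$, where $1/q\le\kappa\le1/(3\sigma^2\sqrt q)$. Then, for large $q$,
\[
\TV(\xi\omega^\top+Z,\ \zeta\omega^\top+Z)\le C\sqrt{q\kappa^7}.
\]
\end{lemma}

Only case (ii) of Assumption \ref{asm:hist} needs a proof. The matrices $A$ and $B_n$ are independent and are treated alike, so we consider $A$. Write each column as $\xi+\sqrt t\,z$, and each Gaussian column as $\zeta+\sqrt t\,z$ with $\zeta\sim N(0,(1-t)I)$. The entries of $\xi$ and $\zeta$ have the same first six cumulants, and $1-t\le\sigma^2$.

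Replace $\xi$ by $\zeta$ in one column at a time, conditionally on the $\xi$- or $\zeta$-parts of the other columns. These parts form a $p\times(k_1-1)$ matrix, and a rotation from the right makes $k_1-1-p$ of its columns zero. Hence $A$ is the sum of $UU^\top$ and an independent matrix, where $U=(\xi+\sqrt t\,z,\sqrt t\,Z_0)$ has $h=k_1-p$ columns and $Z_0$ is standard Gaussian.

A Haar rotation from the right does not change $UU^\top$. It turns $U$ into $\sqrt t\,(\xi\omega^\top+Z)$, where $\sqrt t\,\omega$ is uniform on the unit sphere of $\R^h$. By Lemma \ref{lem:std}(b) and Assumption \ref{asm:hist}(ii), Lemma \ref{lem:spike} applies with $q=p$ and $\kappa=1/(t\sqrt h)$. Each of the $k_1$ replacements costs at most $Cp^{-5/4}$.\qed

\section{Proof of Theorem \ref{thm:sing}}\label{sec:sing}

A longer path carries more information, so it suffices to consider $N=\lfloor T_0p\rfloor$ steps. Let $X=(x_{n+1},\dots,x_{n+N})$ and $\cP=(\Lambda_n,\dots,\Lambda_{n+N})$. We first show that $\cP$ determines the row space of $X$ up to $2^{pN}$ possibilities. We then find a property of this row space that is typical under $P$ and has Gaussian probability $o(2^{-pN})$.

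\paragraph{Step 1: reconstruction up to signs.}
Call the path \emph{generic} if $A$ is invertible, all spectra are simple, and consecutive spectra are disjoint. This holds almost surely in the Gaussian model. For data with a generic path, choose $\Phi$ with $\Phi^\top A\Phi=I$ and $\Phi^\top B_n\Phi=\diag(\Lambda_n)$, and put
\[
g=(g_1,\dots,g_N)=\Phi^\top X,\qquad M_j=\diag(\Lambda_n)+\sum_{i\le j}g_ig_i^\top .
\]
Then $M_j$ has spectrum $\Lambda_{n+j}$, and $g$ has the same row space as $X$. Fix a measurable rule for choosing an ordered orthonormal eigenbasis, and let $\omega_j$ be the coordinate vector of $g_j$ in the eigenbasis of $M_{j-1}$. By Lemma \ref{lem:rank}, given $\Lambda_n$, the path and the absolute values of the entries of $\omega=(\omega_1,\dots,\omega_N)$ determine each other. Proceeding recursively in $j$, we obtain a measurable map $\mathsf g$ such that
\[
g=\mathsf g(\cP,e),\qquad e\deq\operatorname{sign}(\omega)\in\{\pm1\}^{p\times N}.
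\]

In the Gaussian model, take $\Phi^\top=(I-\beta)^{-1/2}\Psi^{-1}$, with $\Psi$ and $\beta$ from Lemma \ref{lem:gauss} at time $n$. Integrating out the Wishart matrix $\Psi^\top\Psi$ shows that $U=\Psi^{-1}X$ has density proportional to $\det(I+UU^\top)^{-(n+N)/2}$. It is independent of $\Lambda_n$. Given $\Lambda_n$, the density of $g$ is therefore proportional to
\[
\det(I+M_N)^{-(n+N)/2},
\]
which is a function of the path. The map $g\mapsto\omega$ rotates each column by a function of the preceding columns, so it preserves Lebesgue measure. Hence $e$ is uniform and independent of $\cP$.

For a Borel set $\mathcal R$ of $p$-dimensional subspaces of $\R^N$, let $\mathcal S$ consist of all non-generic paths and all generic paths for which some $\mathsf g(\cP,e')$ has its row space in $\mathcal R$. In any model, $\cP\in\mathcal S$ whenever $\operatorname{row}(X)\in\mathcal R$. In the Gaussian model, a union bound and the uniformity of $e$ give
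\begin{equation}\label{eq:union}
\Prob^{\mathrm{Gauss}}(\cP\in\mathcal S)\le2^{pN}\,\Prob^{\mathrm{Gauss}}(\operatorname{row}(X)\in\mathcal R).
\end{equation}

\paragraph{Step 2: choice of $\mathcal R$.}
By the Donsker--Varadhan formula, there are a bounded Lipschitz function $\psi$ and $\epsilon>0$ such that
\[
\int e^\psi\dif\gamma=1,\qquad\int\psi\dif P=\log2+5\epsilon .
\]
Put $H(X)=(pN)^{-1}\sum_{i,j}\psi(X_{ij})$. There is $\delta\in(0,1)$, depending only on $\psi$ and $\epsilon$, such that $|H(X)-H(X')|\le\epsilon$ whenever $\|X-X'\|\le\delta\sqrt N$. Let $\mathcal R$ be the closed set of subspaces having an orthonormal basis, written as a $p\times N$ matrix $V$, with $H(\sqrt NV)\ge\log2+3\epsilon$. Choose
\[
T_0>\max\{\delta^{-2},\ \epsilon^{-1}\log(3/\delta)\}.
\]

Put $V_X=(XX^\top)^{-1/2}X$. By Lemma \ref{lem:std}(c), the event $\|X-\sqrt NV_X\|\le\delta\sqrt N$ has probability tending to one in both models. Under $P$, we also have $H(X)\to\log2+5\epsilon$ in probability. Hence $\operatorname{row}(X)\in\mathcal R$, and so $\cP\in\mathcal S$, with probability tending to one.

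In the Gaussian model, $V_X$ is uniform and independent of the event above, which depends only on $XX^\top$. The orthonormal bases of $\operatorname{row}(X)$ are the matrices $QV_X$ with $Q\in O(p)$, and $O(p)$ has a $\delta$-net in spectral norm with at most $(3/\delta)^{p^2}$ elements. Therefore
\begin{align*}
\Prob^{\mathrm{Gauss}}(\operatorname{row}(X)\in\mathcal R)
&\le(3/\delta)^{p^2}\,\Prob^{\mathrm{Gauss}}\bigl(H(\sqrt NV_X)\ge\log2+2\epsilon\bigr)\\
&\le2(3/\delta)^{p^2}\,\Prob^{\mathrm{Gauss}}\bigl(H(X)\ge\log2+\epsilon\bigr)\le2(3/\delta)^{p^2}2^{-pN}e^{-\epsilon pN}.
\end{align*}
The last step is Markov's inequality for $e^{pNH(X)}$. By \eqref{eq:union} and the choice of $T_0$, we conclude that $\Prob^{\mathrm{Gauss}}(\cP\in\mathcal S)\to0$.\qed

\section{Proof of Theorem \ref{thm:rule}}\label{sec:rule}

Let $D=\Sigma_0^{-1/2}\Sigma_1^{1/2}$ and $Y=D(x_{k^\star+1},\dots,x_{k^\star+q})$. The path up to time $k^\star+q$ is a function of $(A,B_{k^\star},\cP_{k^\star})$ and of the independent matrix $Y$. By Proposition \ref{pro:main} with $d=1$, we may take all observations up to time $k^\star$ to be standard normal, at a cost of $p^{-1/4}\log^Cp$. Their law is then rotation invariant, so the conditional law of the path given $Y$ depends only on $Y^\top Y$. It remains to compare the laws of this Gram matrix.

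Let $s=t\tau^2/2$. In law,
\[
Y=D\Xi+Z_0+\sqrt s\,Z_1+\sqrt s\,Z_2 ,
\]
where the four terms are independent, $\Xi$ has i.i.d.\ entries distributed as $\xi$, the matrices $Z_1,Z_2$ are standard Gaussian, and the columns of $Z_0$ are i.i.d.\ $N(0,tDD^\top-2sI)$. We replace the $p$ rows of $\Xi$ one at a time by $N(0,(1-t)I_q)$ rows.

When row $i$ is replaced, write $Y=U+w\xi^\top+\sqrt s\,Z_2$, where $w=De_i$ and $\xi\in\R^q$ is that row. The matrix $U$ is independent of $(\xi,Z_2)$. The coordinates of $U^\top w$ are independent and sub-Gaussian with bounded variance proxy, so $\|U^\top w\|^2\le Cq$ w.o.p. If $\Pi$ projects onto the orthogonal complement of the columns of $U-\sqrt s\,Z_1$, then $U^\top U\succeq sZ_1^\top\Pi Z_1\succeq cpI$ w.o.p., by Lemma \ref{lem:std}(a). Thus the projection $w_\parallel$ of $w$ onto the column space of $U$ satisfies $\|w_\parallel\|^2\le Cq/p$ w.o.p.

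Condition on such a $U$, and multiply $Y$ from the left by a Haar rotation that fixes the columns of $U$. This does not change $Y^\top Y$. It turns $Y$ into
\[
U+\sqrt s\,(\omega\xi^\top+Z),\qquad\omega=s^{-1/2}\bigl(w_\parallel+\|w-w_\parallel\|\,\theta\bigr),
\]
where $\theta$ is a uniform unit vector in the complement of that column space, which has dimension $p-q$. Since $q/p\ge p^{-1/2}$, the moment condition of Lemma \ref{lem:spike} holds with $\kappa=Cq/p$. Also $\kappa\ge1/q$ and $\kappa\sqrt q\to0$. Each replacement therefore costs at most $Cq^4p^{-7/2}\le Cp^{-11/10}$. Summing over the $p$ rows completes the proof.\qed

\section{Proof of Lemma \ref{lem:spike}}\label{sec:spike}

Let $\pi$ be the law of $\xi$ minus the law of $\zeta$, and let $\pi^*$ be its restriction to the ball $\|x\|^2\le2\sigma^2q$. Both laws give mass at most $e^{-cq}$ to the complement. Let $D_j$ and $D_j^*$ be the Euclidean norms of the tensors $\int x^{\otimes j}\dif\pi$ and $\int x^{\otimes j}\dif\pi^*$.

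If $\mathcal L_x$ is the density of $x\omega^\top+Z$ with respect to $\gamma$, then $\int\mathcal L_x\mathcal L_{x'}\dif\gamma=\E\exp\{(\omega^\top\omega')(x^\top x')\}$. The total variation distance is therefore at most $2e^{-cq}+\sqrt S$, where
\[
S\deq\Bigl\|\int\mathcal L_x\dif\pi^*(x)\Bigr\|_{L^2(\gamma)}^2\le\sum_{j\ge0}\frac{(\kappa\sqrt j)^j}{j!}\,D_j^{*2}.
\]

\paragraph{High orders.}
A centered sub-Gaussian variable with variance proxy $v$ has $j$-th absolute moment at most $2(jv/e)^{j/2}$. For $x'$ in the ball, the variables $\xi^\top x'$ and $\zeta^\top x'$ have proxy $2\sigma^4q$. Hence $D_j^{*2}\le8(2j\sigma^4q/e)^{j/2}$. The $j$-th term of the series is then at most
\[
8(\sqrt{2e}\,\kappa\sigma^2\sqrt q)^j\le8(0.8)^j .
\]
The terms with $j>\log^2q$ have a sum smaller than any power of $1/q$.

\paragraph{Low orders.}
For $j\le\log^2q$, the Cauchy--Schwarz inequality gives $|D_j^*-D_j|\le e^{-cq}$. Also $D_0=0$. Let $m_r$ and $m_r'$ be the moments of the two entry laws, and let $\bar m_r=\max(|m_r|,|m'_r|)$. Then $\bar m_1=0$, $\bar m_2\le\sigma^2$ and $\bar m_r^2\le4\,r!\,\sigma^{2r}$.

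For a multi-index $\alpha\in\mathbb N^q$, the products $\prod_im_{\alpha_i}$ and $\prod_im'_{\alpha_i}$ coincide unless some $\alpha_i\ge7$. Hence, for all small $u>0$,
\begin{align*}
\sum_j\frac{u^j}{j!}D_j^2&=\sum_\alpha\frac{u^{|\alpha|}}{\alpha!}\Bigl(\prod_im_{\alpha_i}-\prod_im'_{\alpha_i}\Bigr)^2\\
&\le4q\Bigl(\sum_{r\ge7}\frac{\bar m_r^2u^r}{r!}\Bigr)\Bigl(\sum_{r\ge0}\frac{\bar m_r^2u^r}{r!}\Bigr)^{q-1}\le Cqu^7e^{q\sigma^4u^2}.
\end{align*}
For $1\le j\le\log^2q$, take $u=2\kappa\sqrt j$, which tends to zero, and keep only the $j$-th term on the left. This gives
\[
\frac{(\kappa\sqrt j)^j}{j!}D_j^2\le Cq\kappa^7j^{7/2}\bigl(e^{4/9}/2\bigr)^j .
\]
Since $e^{4/9}<2$, these terms have sum at most $Cq\kappa^7$. The remaining errors are smaller, because $\kappa\ge1/q$.\qed

\appendix
\section{Auxiliary lemmas}

\begin{lemma}[Edgeworth expansion, Theorems 19.1 and 19.2 in \citet{BR}]\label{lem:edge}
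Let $X_1,X_2,\dots$ be i.i.d.\ centered vectors of fixed dimension, with all moments finite and nonsingular covariance. Suppose that some finite sum of them has a bounded density. Let $\varphi$ be the centered Gaussian density with the same covariance, and let $\kappa_r(s)$ be the $r$-th cumulant of $s^\top X_1$. Define polynomials $Q_j$ by the formal identity
\[
\exp\Bigl\{\sum_{r\ge3}\epsilon^{r-2}\frac{\kappa_r(-\partial)}{r!}\Bigr\}\varphi=\varphi\sum_{j\ge0}\epsilon^jQ_j .
\]
Then, for every $J$, the density of $p^{-1/2}\sum_{i\le p}X_i$ equals $\varphi\sum_{j\le J}p^{-j/2}Q_j+o(p^{-J/2})$ uniformly.
\end{lemma}

\begin{lemma}[Gebelein's inequality; compare Lemma 1 in \citet{Arcones}]\label{lem:geb}
Let $v,v'\in\R^d$ be jointly Gaussian and each standard normal, with cross-covariance $R$. If $F\in L^2(\gamma)$ is orthogonal to the polynomials of degree at most $m$, then $|\E F(v)F(v')|\le\|R\|^{m+1}\E F(v)^2$.
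\end{lemma}

\begin{proof}
Rotate $v$ and $v'$ separately so that $R$ becomes diagonal. The normalized Hermite polynomials then satisfy $\E H_\alpha(v)H_{\alpha'}(v')=\mathbf 1\{\alpha=\alpha'\}\prod_iR_{ii}^{\alpha_i}$. Expand both rotated copies of $F$ and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Rank-one updates; see \citet{ForresterRains}]\label{lem:rank}
Let $\nu\in\R^p$ have distinct coordinates, and let $\mu$ be the ordered spectrum of $\diag(\nu)\pm gg^\top$, for a fixed choice of sign. Then
\[
g_\alpha^2=\mp\frac{\prod_j(\nu_\alpha-\mu_j)}{\prod_{j\ne\alpha}(\nu_\alpha-\nu_j)} .
\]
In particular, $\mu$ and $(g_\alpha^2)_\alpha$ determine each other. The map $\mu\mapsto(g_\alpha^2)_\alpha$ has absolute Jacobian $\Delta(\mu)/\Delta(\nu)$, where $\Delta(\mu)=\prod_{i<j}|\mu_i-\mu_j|$.
\end{lemma}

\begin{proof}
Take residues in the identity $\prod_j(x-\mu_j)/\prod_j(x-\nu_j)=1\mp\sum_\alpha g_\alpha^2/(x-\nu_\alpha)$. Passing from $\mu$ to the coefficients of $\prod_j(x-\mu_j)$ has Jacobian $\Delta(\mu)$. Evaluation at the points $\nu_\alpha$ has Jacobian $\Delta(\nu)$, and the denominators contribute $\Delta(\nu)^{-2}$.
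\end{proof}

\begin{lemma}[Standard estimates]\label{lem:std}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \citep{DS} With probability at least $1-2e^{-x^2/2}$, all singular values of a standard Gaussian $p\times h$ matrix, $p\le h$, lie in $[\sqrt h-\sqrt p-x,\ \sqrt h+\sqrt p+x]$.
\item A coordinate $s$ of a uniform unit vector in $\R^h$ satisfies $\E e^{\lambda s}\le e^{\lambda^2/(2h)}$, $\E|s|^j\le(j/h)^{j/2}$ for $j\ge1$, and $\Prob(1-s^2\le x)\le x^{(h-1)/2}$.
\item \citep{BaiYin} Let a $p\times N$ matrix have i.i.d.\ entries with a fixed law of mean zero, variance one and finite fourth moment, and let $p/N\to c\in(0,1)$. Its extreme singular values, divided by $\sqrt N$, converge in probability to $1\pm\sqrt c$.
\end{enumerate}
\end{lemma}

\end{document}
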